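# ON THE NUMBER OF SENSOR RULES NEEDED IN MINIMAX ROBUST DATA FUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimax robust fusion of one-bit messages from many sensors is considered. The observations are i.i.d., and under each hypothesis their law is only known to lie in a convex class. When both classes are generated by 2-alternating capacities, a single rule shared by all sensors is known to attain the optimal error exponent. This paper determines how many distinct rules are needed when the null class is an arbitrary convex class.

The answer is a Helly number $h$ of the null class: the least $m$ such that lower bounds on the probabilities of nested events can be met within the class whenever any $m$ of them can. Suppose the alternative class has Helly number one, as capacity classes, single laws and p-point classes do. Then $h$ thresholds on one common statistic achieve the optimal exponent. Conversely, for every $m<h$ there is a p-point alternative against which $m$ distinct rules do not, even if they are randomized.

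Among weakly compact convex classes on a Polish space, the optimality of a common rule against every simple alternative is shown to characterize the 2-alternating capacity classes. A violation of the 2-alternating inequality by $\Delta$ costs a common rule a factor of more than $1+\Delta^2/2$ in the exponent against some simple alternative. The results hold for block fusion and for the sequential performance index of Geraniotis and Chau.

## I. INTRODUCTION AND PROBLEM FORMULATION

Large sensor networks are tractable mainly because the sensors can be given the same rule. For two simple hypotheses this costs nothing in the error exponent ([2]-[4]), while for $M$ simple hypotheses $M(M-1)/2$ distinct rules suffice [2]. In [1] Geraniotis and Chau carried the common threshold over to uncertainty classes

$$\{P : P(S)\le v(S)\ \text{for all } S\in\mathcal B\}, \tag{1}$$

where $v$ is a Choquet capacity that is 2-alternating, that is,

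$$v(S\cup T)+v(S\cap T)\le v(S)+v(T). \tag{2}$$

Their argument rests on the least-favorable pairs of Huber and Strassen [5]. It was extended to more general networks in [6], and sample-size bounds were obtained in [8]. In [7] robust randomized sensor rules were given for divergence balls, which are not of the form (1).

The common threshold of [1] is an asymptotic conclusion, whereas a least-favorable pair is an exact finite-sample object. One may therefore ask whether (2) is really needed for it and, when a common rule fails, how many different rules must be deployed. The known converses of the Huber-Strassen theorem ([5, Theorem 7.1], [9], and in optimization [10]) do not answer this, since they assume a pair that is least favorable at all thresholds at once. Both questions are answered here.

Let $(\Omega,\mathcal B)$ be a measurable space, and write $P\phi=\int\phi\,dP$ and $P(\phi;A)=\int_A\phi\,dP$. A *class* is a nonempty convex set of probability measures. A *chain* is a finite sequence $A_1\subset\dots\subset A_n$ of measurable sets.

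**Definition:** The *Helly number* $h(\mathcal P)$ of a class is the least $m\ge1$ with the following property, or $\infty$ if there is none. For every chain and all real $x_1,\dots,x_n$, the system

$$P(A_j)>x_j,\qquad j=1,\dots,n, \tag{3}$$

has a solution $P\in\mathcal P$ whenever every subsystem of at most $m$ inequalities has one.

A *p-point class* [11] consists of all laws that give prescribed probabilities to the cells of a finite measurable partition. The following lemma, proved in the Appendix, identifies the classes with $h=1$.

**Lemma 1:** Let $v(S)=\sup_{P\in\mathcal P}P(S)$.

(i) $h(\mathcal P)=1$ if and only if, for every chain and every $\epsilon>0$, some $P\in\mathcal P$ has $P(A_j)>v(A_j)-\epsilon$ for all $j$. In this case (2) holds.

(ii) Single laws and p-point classes have $h=1$.

(iii) If $\Omega$ is Polish with its Borel $\sigma$-field and $\mathcal P$ is weakly compact, then $h(\mathcal P)=1$ if and only if $\mathcal P$ is the class (1) of a 2-alternating Choquet capacity.

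The system consists of $K$ sensors and a fusion center. A *rule* is a measurable function $\phi:\Omega\to[0,1]$. A sensor that uses $\phi$ and observes $y$ sends 1 with probability $\phi(y)$, randomizing independently of the others. A *design* consists of rules $\phi_1,\dots,\phi_K$ and a possibly randomized fusion rule on $\{0,1\}^K$. As in [1], the following is assumed throughout.

**Assumption 1 (A1):** The observations are independent and share one law. This law is some $P$ in a class $\mathcal P_0$ under $H_0$, and some $Q$ in a class $\mathcal P_1$ under $H_1$.

With priors $\pi_0,\pi_1>0$, and with $P_F$ and $P_M$ the probabilities of false alarm and miss, the cost of a design is

$$\pi_0\sup_{P\in\mathcal P_0}P_F+\pi_1\sup_{Q\in\mathcal P_1}P_M. \tag{4}$$

Let $e_K$ be the infimum of (4). Let $e_K^{(m)}$ be the infimum over designs with at most $m$ distinct rules, which may depend on $K$. The performance indices are

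$$E=-\lim_{K\to\infty}\frac{\ln e_K}{K},\qquad E_m=-\lim_{K\to\infty}\frac{\ln e_K^{(m)}}{K}. \tag{5}$$

Both limits exist in $[0,\infty]$ by Lemma 2 below. The common-threshold property of [1] says that $E_1=E$.

Section II treats block fusion. It shows that $E_m=E$ for all alternatives of Helly number one exactly when $m\ge h(\mathcal P_0)$, sharpens the case $m=1$, and evaluates $h$ for some standard classes. Section III treats sequential fusion, and Section IV contains conclusions.

## II. THE NUMBER OF RULES IN BLOCK DATA FUSION

### II.A Error Exponents

For $x,z\in[0,1]$ and $0<s<1$ let

$$C_s(x,z)=-\ln\left[x^{1-s}z^s+(1-x)^{1-s}(1-z)^s\right],\qquad g(x)=\sqrt{x(1-x)}.$$

The function $C_s$ is nonnegative and jointly convex. It vanishes on the diagonal and satisfies $C_s(1-x,1-z)=C_s(x,z)$. With $d$ the binary relative entropy, Jensen's inequality gives

$$C_s(x,z)\le(1-s)\,d(u\|x)+s\,d(u\|z)\qquad\text{for all } u\in[0,1]. \tag{6}$$

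Taking $u=(x+z)/2$ and applying Taylor's formula yields

$$C_s(x,z)\le\frac{(z-x)^2}{8\min\{g(t)^2: t\text{ between }x\text{ and }z\}}. \tag{7}$$

Also, as $x$ and $z$ tend to a point $p\in(0,1)$,

$$C_{1/2}(x,z)=(1+o(1))\frac{(z-x)^2}{8g(p)^2}. \tag{8}$$

The next lemma is a tool, and no novelty is claimed for it. Its proof, in the Appendix, combines the method of types, the tilting argument of [12] and Sion's minimax theorem [13].

**Lemma 2:** The limits (5) exist, $E=\sup_m E_m$, and

$$E_m=\sup_{0<s<1}\ \sup_{\phi_1,\dots,\phi_m}\ \inf_{P\in\mathcal P_0,\,Q\in\mathcal P_1}\ \max_{i\le m}\,C_s(P\phi_i,Q\phi_i). \tag{9}$$

For fixed $s$ and $\phi_1,\dots,\phi_m$, every exponent below the infimum in (9) is achieved by designs that use only these rules.

### II.B Sufficiency of $h$ Thresholds

Indicators of nested sets are threshold tests on one common statistic, namely their sum. Let $E_m^*$ denote (9) with the rules restricted to such indicators, so that $E_m^*\le E_m\le E$.

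**Proposition 1:** If $h(\mathcal P_0)\le m$ and $h(\mathcal P_1)=1$, then $E_m^*=E_m=E$.

**Proof:** We may assume $E_m^*<\infty$. Fix $r>E_m^*$ and $s\in(0,1)$, and put

$$f(z)=\min\{x:C_s(x,z)\le r\}.$$

The set $\{C_s\le r\}$ is closed and convex and contains the diagonal. Hence $f$ is convex, continuous and nondecreasing, and $f(0)=0$. By the symmetry of $C_s$,

$$C_s(x,z)\le r\iff x\ge f(z)\ \text{ and }\ 1-x\ge f(1-z). \tag{10}$$

We claim that every finite list of rules $\psi_1,\dots,\psi_L$ satisfies

$$\inf_{P,Q}\ \max_l\,[f(Q\psi_l)-P\psi_l]\le0. \tag{11}$$

First let the rules be the indicators of a chain, and put $z_j=\inf_QQ(A_j)$. Since $r>E_m^*$, for any $m$ or fewer of these sets there is a pair $(P,Q)$ with $P(A_j)\ge f(Q(A_j))\ge f(z_j)$ on all of them. As $h(\mathcal P_0)\le m$, for each $\epsilon>0$ a single $P$ has $P(A_j)>f(z_j)-\epsilon$ for all $j$. By Lemma 1(i), applied to the complements of the $A_j$, a single $Q$ has every $Q(A_j)$ arbitrarily close to $z_j$. Thus (11) holds for chains.

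Now suppose (11) fails for some list. By uniform approximation we may take the $\psi_l$ to be simple functions. The bracketed terms in (11) are convex in $(P,Q)$. Separation in $\mathbb R^L$ therefore gives weights $c_l\ge0$ of sum one and $\delta>0$ such that, with $y=\sum c_l\psi_l$,

$$\sum_lc_lf(Q\psi_l)\ge Py+\delta\qquad\text{for all }P,Q. \tag{12}$$

We use Choquet's theorem [14] in the following form. If $w$ is a monotone set function with $w(\emptyset)=0$ that satisfies the reverse of (2), then $y\mapsto\int_0^\infty w(y>t)\,dt$ is superadditive on nonnegative simple functions. Since $f$ is convex, $w=f\circ Q$ is such a set function. Together with Jensen's inequality this gives

$$\int_0^1f(Q(y>t))\,dt\ \ge\ \sum_lc_l\int_0^1f(Q(\psi_l>t))\,dt\ \ge\ \sum_lc_lf(Q\psi_l).$$

The sets $\{y>t\}$ form a chain, and $Py=\int_0^1P(y>t)\,dt$. By the case already proved, some pair $(P,Q)$ makes the left side smaller than $Py+\delta$. This contradicts (12) and proves (11).

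Apply (11) to arbitrary rules $\phi_1,\dots,\phi_k$ together with their complements $1-\phi_i$. By (10) and the continuity of $e^{-C_s}$,

$$\inf_{P,Q}\max_iC_s(P\phi_i,Q\phi_i)\le r.$$

Lemma 2 now gives $E_k\le r$ for every $k$, and hence $E\le r$. ∎

**Remark 1:** For $m=1$ this is the common-threshold theorem of [1]-[3] and [6]. The proof uses no least-favorable pair.

### II.C Necessity of $h$ Rules

The first step turns a violation of the Helly property into a configuration at one boundary point of the class.

**Lemma 3:** If $h(\mathcal P_0)>m$, there are $n>m$, a chain $A_1\subset\dots\subset A_n$, numbers $0<p_1<\dots<p_n<1$ and weights $a_j>0$ of sum one with the following properties.

(a) $\sum a_jP(A_j)\le\sum a_jp_j$ for all $P\in\mathcal P_0$.

(b) $(p_1,\dots,p_n)$ is a limit of vectors $(P(A_1),\dots,P(A_n))$ with $P\in\mathcal P_0$.

(c) For each $j$, some $P^{(j)}\in\mathcal P_0$ has $P^{(j)}(A_j)<p_j$ and $P^{(j)}(A_i)>p_i$ for all $i\ne j$.

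**Proof:** Take a system (3) that violates the Helly property, and pass to a minimal unsolvable subsystem. It has $n>m$ inequalities. Let $P^{(j)}$ solve all of them but the $j$th. Put

$$t=\sup_{P}\min_j\,[P(A_j)-x_j]\le0,\qquad p_j=x_j+t.$$

Then $P^{(j)}(A_i)>p_i$ for $i\neq j$, and no member of the class has $P(A_j)>p_j$ for all $j$. Separation gives (a) with weights $a_j\ge0$ of sum one.

Applying (a) to $P^{(j)}$ shows that $a_j>0$, and then that $P^{(j)}(A_j)<p_j$. This proves (c). By the definition of $t$, some sequence $P_k$ has $\liminf_kP_k(A_j)\ge p_j$ for all $j$, and (a) then forces (b).

Finally, (c) gives $0<p_j<1$ and

$$p_j<P^{(j+1)}(A_j)\le P^{(j+1)}(A_{j+1})<p_{j+1}.\qquad ∎$$

Below we put $A_0=\emptyset$, $A_{n+1}=\Omega$, $p_0=0$, $p_{n+1}=1$ and $D_c=A_c\setminus A_{c-1}$.

The alternative will be placed just outside the class. Any $m$ rules leave one of the sets $A_j$ unwatched, and the null law can then move toward $P^{(j)}$.

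**Proposition 2:** If $h(\mathcal P_0)>m$, there is a p-point class $\mathcal P_1$ for which $E_m<E$.

**Proof:** Use the configuration of Lemma 3. Let $w_c$ be the slope of the chord of $g$ over $[p_{c-1},p_c]$. These slopes strictly decrease in $c$. Put $\omega=\frac14\min_c(p_c-p_{c-1})$, and choose $\Lambda$ so that

$$\Lambda\,[P^{(j)}(A_i)-p_i]\ge1\qquad\text{whenever } i\ne j.$$

We first fix a small $\tau>0$ and then let $\eta\downarrow0$. All $O(\cdot)$ constants depend only on the configuration. Let

$$\mathcal P_1=\{Q:Q(A_i)=q_i,\ 1\le i\le n\},\qquad q_i=p_i+\eta(1+\tau)g(p_i).$$

By (a), every $P\in\mathcal P_0$ has $P(A_j)\le p_j$ for some $j$. Using the rules $1_{A_1},\dots,1_{A_n}$ in (9), we obtain from (8)

$$E\ge\min_jC_{1/2}(p_j,q_j)=(1+o(1))\,(1+\tau)^2\,\frac{\eta^2}8. \tag{13}$$

To bound $E_m$, choose $R\in\mathcal P_0$ with $|R(A_i)-p_i|\le\eta^2$ for all $i$. For each $j$ let

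$$P_j=(1-\eta\tau\Lambda)R+\eta\tau\Lambda P^{(j)}\in\mathcal P_0.$$

Let $Q_j$ be the member of $\mathcal P_1$ that has the same conditional law as $P_j$ on every cell $D_c$. Then

$$\frac{Q_j(A_i)-P_j(A_i)}\eta=g(p_i)+\tau\left\{g(p_i)-\Lambda[P^{(j)}(A_i)-p_i]\right\}+O(\eta). \tag{14}$$

Consequently

$$\frac{dQ_j}{dP_j}=1+\eta\,[w_c+O(\tau+\eta)]\quad\text{on }D_c, \tag{15}$$

and this density decreases in $c$.

Let $G_j$ be the broken line through $(0,0)$, $(1,0)$ and the $n$ points with abscissa $P_j(A_i)$ and ordinate (14). By the Neyman-Pearson lemma, every rule satisfies

$$Q_j\phi-P_j\phi\le\eta\,G_j(P_j\phi).$$

For $i\neq j$ the expression in braces in (14) is at most $-1/2$. So every vertex of $G_j$ except the $j$th lies on or below the graph of $g$. At $p_j\pm\omega$ the function $G_j$ is within $O(\tau+\eta)$ of a chord of $g$, and the chord is strictly below $g$ there. Since $g-G_j$ is concave on each segment, $G_j(x)\le g(x)$ whenever $|x-p_j|\ge\omega$. Hence

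$$Q_j\phi-P_j\phi\le\eta\,g(P_j\phi)\qquad\text{if }|P_j\phi-p_j|\ge\omega. \tag{16}$$

Put $\sigma\phi=\sum_cw_cR(\phi;D_c)$, so that $\sigma1=O(\eta^2)$. By (15), uniformly in $\phi$ and $j$,

$$Q_j\phi-P_j\phi=\eta\,[\sigma\phi+O(\tau+\eta)],\qquad P_j\phi=R\phi+O(\eta). \tag{17}$$

Now take any rules $\phi_1,\dots,\phi_m$. Complementing a rule does not change $C_s$, so we may assume $\sigma(1-\phi_i)\le\sigma\phi_i$. Then $\sigma(1-\phi_i)\le O(\eta^2)$.

The $n$ intervals $(p_j-2\omega,\,p_j+2\omega)$ are disjoint, and $m<n$. So one of them contains none of the numbers $R\phi_i$. Fix its index $j$, and write $x=P_j\phi_i$ and $z=Q_j\phi_i$. By (16), $z-x\le\eta g(x)$.

We also have $x-z\le\eta g(x)$. If $|1-x-p_j|\ge\omega$, this is (16) applied to $1-\phi_i$. Otherwise $g(x)\ge g(\omega)$, while (17) applied to $1-\phi_i$ gives $x-z\le\eta\,O(\tau+\eta)\le\eta g(\omega)$.

By (15), $g(t)^2\ge(1-O(\eta))\,g(x)^2$ for all $t$ between $x$ and $z$. Thus (7) gives

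$$C_s(x,z)\le(1+O(\eta))\,\frac{\eta^2}8$$

for all $s$ and all $i$. This is also true when $g(x)=0$, since then $z=x$. By (9), $E_m$ obeys the same bound, and for small $\eta$ this bound is smaller than (13). ∎

**Remark 2:** Propositions 1 and 2, with Lemma 1(ii), answer the question of Section I. *For any class $\mathcal P_0$, the least $m$ such that $E_m=E$ against every alternative class of Helly number one is exactly $h(\mathcal P_0)$.* The number is the same if only p-point alternatives are considered.

### II.D A Common Rule and Simple Alternatives

For $m=1$ the alternative can be taken to be a single law, and the loss can be bounded explicitly. The difficulty is that members of $\mathcal P_0$ may be mutually singular, which a sensor can exploit when $Q$ is fixed. The remedy is to put part of a second member of the class into $Q$.

**Lemma 4:** Let a chain of length $n\ge2$, numbers $0<p_1<\dots<p_n<1$ and positive weights $a_j$ of sum one satisfy (a) and (b) of Lemma 3. Suppose $P'\in\mathcal P_0$ has $p_1<P'(A_1)<p_2$, and let

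$$1<\kappa<1+a_1(p_2-p_1)\,[P'(A_1)-p_1].$$

Then there is a simple alternative for which the rules $1_{A_1},\dots,1_{A_n}$ achieve an exponent larger than $\kappa^2E_1$.

**Proof:** For small $\eta$ choose $R\in\mathcal P_0$ such that $r_j=R(A_j)$ is within $\eta^2$ of $p_j$ for all $j$. Put

$$\ell=r_2-r_1,\qquad\gamma=P'(A_1)-r_1\in(0,\ell),\qquad\tau=\ell/2.$$

Let $G$ be the broken line interpolating $g$ at $0,r_1,\dots,r_n,1$, and let $w_1>\dots>w_{n+1}$ be its slopes. Since $g''\le-2$,

$$w_1-w_2\ge\ell,\qquad w_2-w_3\ge\ell,\qquad g(x)-G(x)\ge(x-r_1)(r_2-x)\ \text{ on }[r_1,r_2]. \tag{18}$$

Define two signed measures of total mass zero by

$$\sigma\phi=\sum_cw_cR(\phi;D_c),\qquad \beta\phi=P'(\phi;A_1)-R(\phi;A_1)-\frac\gamma\ell R(\phi;D_2),$$

and let $Q=R+\eta(\sigma+\tau\beta)$. Then $Q\ge(1-O(\eta))R$, so $Q$ is a probability measure.

For a rule $\phi$ put $x=R\phi$. Directly from the definition of $\beta$, and from $\beta\phi=-\beta(1-\phi)$,

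$$\beta\phi\le P'\phi-x+R(\phi;A_1^c),\qquad \beta\phi\le R(1-\phi;A_2). \tag{19}$$

By (18), the step function with values $w_c$ still decreases in $c$ if $\tau$ is added to it on $A_1^c$, or subtracted from it on $A_2$. The Neyman-Pearson lemma therefore gives

$$\sigma\phi+\tau R(\phi;A_1^c)\le G(x)+\tau(x-r_1)^+,$$

$$\sigma\phi+\tau R(1-\phi;A_2)\le G(x)+\tau(r_2-x)^+.$$

By (18), the first right side is at most $g(x)$ for $x\le(r_1+r_2)/2$. The second is at most $g(x)$ for $x\ge(r_1+r_2)/2$. Combining this with (19), we have for every rule

$$Q\phi\le x+\eta\tau(P'\phi-x)^++\eta g(x). \tag{20}$$

We now bound $E_1$. The numbers $P\phi$, $P\in\mathcal P_0$, form an interval. If it contains $Q\phi$, the infimum in (9) is zero. Otherwise, after complementing $\phi$ if necessary, $Q\phi>P\phi$ for all $P$.

Take $P=(1-\eta\tau)R+\eta\tau P'$ if $P'\phi>x$, and $P=R$ if not. By (20) and the lower bound on $Q$,

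$$x\le P\phi<Q\phi\le P\phi+\eta g(x),\qquad 1-Q\phi\ge(1-O(\eta))(1-x).$$

So (7) gives

$$E_1\le(1+O(\eta))\,\frac{\eta^2}8. \tag{21}$$

On the other hand, $q_j=Q(A_j)$ equals $r_j+\eta g(r_j)$ for $j\ge2$, and $q_1=r_1+\eta g(r_1)+\eta\tau\gamma$. Take $\kappa'>\kappa$ in the range allowed for $\kappa$, and put $x_j=q_j-\kappa'\eta g(p_j)$. Since $g\le1/2$,

$$\sum a_jx_j\ge\sum a_jp_j+\frac\eta2\,[a_1\ell\gamma-(\kappa'-1)]-O(\eta^2)>\sum a_jp_j$$

for small $\eta$. By (a), every $P\in\mathcal P_0$ has $P(A_j)<x_j$ for some $j$. By Lemma 2 and (8), the rules $1_{A_j}$ achieve the exponent $(1+o(1))\,\kappa'^2\eta^2/8$. Comparison with (21) completes the proof. ∎

**Proposition 3:** Let $\mathcal P_0$ be a class and let $v(S)=\sup_{P\in\mathcal P_0}P(S)$.

(i) $E_1=E$ for every simple alternative if and only if $h(\mathcal P_0)=1$. For a weakly compact class on a Polish space, this holds if and only if $\mathcal P_0$ is the class (1) of a 2-alternating Choquet capacity.

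(ii) Suppose $\Delta=v(S\cup T)+v(S\cap T)-v(S)-v(T)>0$. Then against some simple alternative the two rules $1_{S\cap T}$ and $1_{S\cup T}$ achieve an exponent larger than $(1+\Delta^2/2)E_1$.

**Proof:** (i) Sufficiency is Proposition 1. For necessity, apply Lemma 3 with $m=1$, and then Lemma 4 with $P'=P^{(2)}$. This choice is admissible because $p_1<P^{(2)}(A_1)\le P^{(2)}(A_2)<p_2$. The last assertion follows from Lemma 1(iii).

(ii) Let $A_1=S\cap T$, $A_2=S\cup T$ and $v_j=v(A_j)$. Let $\Gamma$ be the closure of the set of vectors $(P(A_1),P(A_2))$, $P\in\mathcal P_0$. It is compact and convex, and on it $x_1\le x_2$ and $x_1+x_2\le v_1+v_2-\Delta$. For $u\ge0$ put

$$\delta(u)=v_2-\max\{x_2:\ x\in\Gamma,\ x_1\ge v_1-u\}.$$

This function is convex and nonincreasing, and it vanishes for $u\ge1$. It also satisfies $u+\delta(u)\ge\Delta$.

Choose $\theta\in(0,\Delta^2/4)$ with $(1+\theta)^2>1+\Delta^2/2$. If $-u^2\delta'(u)\le\theta$ held almost everywhere, integration would give $\delta(\Delta/2)\le2\theta/\Delta<\Delta/2$, which is impossible. So at some point $u>0$ of differentiability, $\alpha=-\delta'(u)$ satisfies $\alpha u^2>\theta$.

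Put $(p_1,p_2)=(v_1-u,\ v_2-\delta(u))$. Since $\alpha>0$, this point lies in $\Gamma$, and $\delta(u)>0$. By the convexity of $\delta$,

$$\alpha x_1+x_2\le\alpha p_1+p_2\quad\text{on }\Gamma. \tag{22}$$

So (a) and (b) hold with $(a_1,a_2)=(\alpha,1)/(1+\alpha)$.

We have $p_2<v_2\le1$. Applying (22) to a point with $x_2=v_2$ gives $p_1>0$. Applying it to a point with $x_1=v_1$, where $x_2\ge v_1$, gives $p_2-p_1\ge(1+\alpha)u$. Hence $p_2>v_1$ and

$$a_1(p_2-p_1)(v_1-p_1)\ge\alpha u^2>\theta.$$

Lemma 4 now applies with $\kappa=1+\theta$ and any $P'$ for which $P'(A_1)$ is close enough to $v_1$. ∎

**Remark 3:** The existence of least-favorable pairs implies $E_1=E$ ([1]-[3], [6]). Part (i) thus reaches the conclusion of the converses in [5] and [9] from a weaker hypothesis, which concerns a single error exponent. The factor in part (ii) does not depend on the sample space. It is not claimed to be the best possible.

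### II.E Mixture, Moment and Relative-Entropy Classes

The Helly number involves neither the alternative nor the fusion center, and it can often be found directly.

**Proposition 4:**

(i) The convex hull of $M$ laws has $h\le M$, and equality occurs for every $M$.

(ii) Let a measurable function $\psi$ take exactly $k\ge2$ values, and let $\min\psi<c<\max\psi$. Then $\{P:P\psi\le c\}$ has $h=k-1$.

(iii) A ball $\{P:D(P\|P^*)\le r\}$ with $0<r<\infty$ and $P^*$ atomless has $h=\infty$, although its upper probability satisfies (2).

**Proof:** (i) The solution sets of the inequalities (3) are convex subsets of a space of dimension at most $M-1$. Helly's theorem gives $h\le M$.

For equality with $M\ge2$, take $\Omega=\{1,\dots,M+1\}$ and $A_j=\{1,\dots,j\}$. For small $\epsilon>0$ define $M$ laws by

$$P^{(i)}(A_j)=\frac j{M+1}+\epsilon\,(1-M1_{\{i=j\}}),\qquad 1\le i,j\le M.$$

On their hull, $\sum_{j\le M}P(A_j)=\sum_{j\le M} j/(M+1)$. So the system $P(A_j)>j/(M+1)$ has no solution, while $P^{(i)}$ solves all of it except the $i$th inequality.

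(ii) For the lower bound, let $A_1,\dots,A_{k-1}$ be the proper upper level sets of $\psi$. Then $P\psi$ is a constant plus a positive combination of the $P(A_j)$. Take a law that charges every value of $\psi$ and has mean $c$, and let $x_j$ be its mass on $A_j$. The system (3) is unsolvable. If one inequality is dropped, the others can be met by lowering that coordinate slightly and raising the rest by much less. Hence $h\ge k-1$.

For the upper bound, consider a system (3) whose subsystems of at most $k-1$ inequalities are solvable. Then all $x_j<1$, and empty sets $A_j$ may be discarded. Put $\psi_j=\min_{A_j}\psi$ for $j\le n+1$. Every law satisfies

$$P\psi\ge\psi_{n+1}+\sum_{j\le n}(\psi_j-\psi_{j+1})P(A_j).$$

The coefficients are nonnegative, and at most $k-1$ of them are nonzero. For each $j$ with a nonzero coefficient, select an index that attains $\max_{i\le j}x_i$. Let $P^\circ$ in the class solve the selected inequalities.

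For small $\epsilon>0$, the numbers $x_j'=\max(0,x_1+\epsilon,\dots,x_j+\epsilon)$ are at most 1. They are also at most $P^\circ(A_j)$ whenever the $j$th coefficient is nonzero. With $x_0'=0$ and $x_{n+1}'=1$, place mass $x_j'-x_{j-1}'$ at a minimizer of $\psi$ on $A_j$. The resulting law solves (3). Its mean is

$$\psi_{n+1}+\sum_{j\le n}(\psi_j-\psi_{j+1})x_j'\le P^\circ\psi\le c.$$

(iii) Here $v(S)=\max\{x:d(x\|P^*(S))\le r\}$. This is a concave function of $P^*(S)$, so (2) holds.

Given $n$, choose a chain whose $n+1$ cells have positive $P^*$-mass and for which $P^*(A_1)<e^{-r}$. The vectors of cell probabilities of members of the ball form a relative-entropy ball in the simplex. A positive exponential tilt of $P^*$ by $\sum_j1_{A_j}$ lies on its boundary and charges every cell. Let $x_j$ be the mass that this tilt gives to $A_j$.

At this point the boundary is smooth, and the point maximizes $\sum_jP(A_j)$ over the ball. So (3) is unsolvable. On the other hand, every direction that decreases this sum points into the ball, so any $n-1$ of the inequalities can be met. Hence $h\ge n$ for every $n$. ∎

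**Remark 4:** By part (ii), a single mean constraint on a $k$-valued measurement can require $k-1$ different rules. By part (iii), no fixed number of rules is optimal against all p-point alternatives for a relative-entropy ball about an atomless law. Part (iii) also shows that (2) alone does not ensure $E_1=E$.

## III. THE NUMBER OF RULES IN SEQUENTIAL DATA FUSION

In sequential fusion the center polls all $K$ sensors in rounds, with fresh observations in each round, and it decides at a stopping time $N\ge1$. The index of [1] is the exponent of the sum of the error probability and the expected number of extra rounds. The worst-case form of this sum is

$$\pi_0\sup_{P\in\mathcal P_0}\left(\mathbb E_PN-1+P_F\right)+\pi_1\sup_{Q\in\mathcal P_1}\left(\mathbb E_QN-1+P_M\right). \tag{23}$$

In [1] the center uses a sequential probability ratio test. Here any stopping rule is allowed, and the sensor rules after the first round may depend on earlier messages.

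**Proposition 5:** For every $K$, the infimum of (23) is $e_K$. Over schemes with at most $m$ distinct rules in the first round, it is $e_K^{(m)}$. Consequently Propositions 1-3 hold for the exponent of (23).

**Proof:** A block design is a sequential scheme with $N=1$.

Conversely, given a sequential scheme, form the block design that copies its first round and decides $H_0$ whenever the scheme would continue. The false-alarm probability does not increase. The miss probability increases by at most $Q(N>1)\le\mathbb E_QN-1$. So the cost (4) of this design is at most (23). ∎

## IV. CONCLUSION

For one-bit sensors that share an unknown law, the number of distinct rules needed for the optimal error exponent, against all alternatives of Helly number one, was shown to equal the Helly number of the null class along chains of events. Among weakly compact convex classes on a Polish space, the value one occurs exactly for the 2-alternating capacity classes. The uncertainty model of [1] therefore cannot be enlarged within this family without losing the common threshold against some simple alternative.

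Three cases are left open. For $m\ge2$, necessity was proved with p-point alternatives and not with simple ones. Pairs of classes that both have Helly number above one were not characterized. Larger message alphabets require a different invariant, since three messages make a common rule optimal for every class on three points.

## APPENDIX

**Proof of Lemma 1:** (i) The single inequality $P(A_j)>x_j$ is solvable exactly when $x_j<v(A_j)$. This gives the equivalence. For the chain $S\cap T\subset S\cup T$ it yields

$$v(S\cap T)+v(S\cup T)=\sup_P\,[P(S)+P(T)]\le v(S)+v(T).$$

(ii) For a single law the claim is trivial. For a p-point class and a given chain, put the mass of each cell at a point of that cell lying in the smallest set of the chain that meets it. If no set meets the cell, use any of its points. This law maximizes all the $P(A_j)$ at once.

(iii) A Choquet capacity is a monotone set function with $v(\emptyset)=0$ and $v(\Omega)=1$ that is continuous along increasing sequences of Borel sets and along decreasing sequences of closed sets. We use three facts from [5, Section 2] and [14].

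- The upper probability of a weakly compact class is a capacity.
- The capacity of a Borel set is the supremum of the capacities of its closed subsets.
- If the capacity $v$ satisfies (2) and $y$ is bounded and upper semicontinuous, then some $P\le v$ has $P(y\ge t)=v(y\ge t)$ for all $t$.

Suppose $\mathcal P$ is the class (1) of a 2-alternating capacity. Approximate a chain from inside by closed sets $F_j$, and make them nested by taking unions. The third fact, applied to $y=\sum1_{F_j}$, gives the condition in (i).

Conversely, suppose $h(\mathcal P)=1$. Then $v$ is a 2-alternating capacity. Let $P'\le v$. By (i), every nonnegative simple function $y$ satisfies

$$P'y\le\int_0^\infty v(y>t)\,dt=\sup_{P\in\mathcal P}Py.$$

The inequality between the outer terms extends to all bounded continuous $y$. Since $\mathcal P$ is convex and weakly compact, $P'\in\mathcal P$. ∎

**Proof of Lemma 2:** *Achievability.* Fix $s$ and $\phi_1,\dots,\phi_m$, and let $0<r<r'$ with $r'$ below the infimum in (9).

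The vectors in $\mathbb R^m$ that dominate $(C_s(P\phi_i,Q\phi_i))_i$ for some $(P,Q)$ form a convex set. This set misses the orthant where all coordinates are less than $r'$. Separation, followed by a small perturbation of the weights, gives $\lambda_i>0$ of sum one with

$$\sum_i\lambda_iC_s(P\phi_i,Q\phi_i)\ge r\qquad\text{for all }P,Q.$$

If the convex set is empty, any positive weights will do.

Give rule $\phi_i$ to $\lfloor\lambda_iK\rfloor$ sensors, and let $u_i$ be the fraction of ones that they send. The remaining sensors use $\phi_1$ and are ignored. Put

$$I_0(u)=\inf_P\sum\lambda_i\,d(u_i\|P\phi_i),\qquad I_1(u)=\inf_Q\sum\lambda_i\,d(u_i\|Q\phi_i).$$

By (6), $\max(I_0,I_1)\ge r$. Decide $H_1$ exactly when $I_0(u)\ge r$.

There are at most $(K+1)^m$ values of $u$. Under $H_b$ each has probability at most $\exp[-(K-1/\min_i\lambda_i)\,I_b(u)]$. Both worst-case errors therefore have exponent at least $r$.

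*Converse.* Let $\phi_1,\dots,\phi_K$ be rules such that, for each $s$, some pair $(P,Q)$ has $C_s(P\phi_i,Q\phi_i)\le r$ for all $i$. We show that the cost (4) is at least $\exp(-Kr-o(K))$, uniformly over such rules and over all fusion rules. Taking $r$ above the right side of (9), or above its supremum over $m$, then completes the proof.

Let $\Gamma\subset[0,1]^{2K}$ be the closure of the set of vectors $(P\phi_i,Q\phi_i)_{i\le K}$. For $(x,z)\in\Gamma$, let $X$ and $Z$ be the corresponding products of Bernoulli laws. By continuity, the cost is at least

$$\min(\pi_0,\pi_1)\sum_u\min(X(u),Z(u)).$$

Fix $\epsilon\in(0,1/2)$ and put $\rho_s=e^{-C_s}$. On $[\epsilon,1-\epsilon]\times\Gamma$ the product $\prod_i\rho_s(x_i,z_i)$ is continuous, convex in $s$ and quasi-concave in $(x,z)$. Both sets are compact and convex, so by Sion's theorem [13] the minimum over $s$ and the maximum over $\Gamma$ can be interchanged. Hence at some point of $\Gamma$ the product is at least $e^{-Kr}$ for all $s\in[\epsilon,1-\epsilon]$.

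Mix into this point, with weight $\epsilon$, a point at which every $\rho_{1/2}(x_i,z_i)$ is at least $e^{-r}$. Each $\rho_s$ is concave and nonnegative, and $\rho_s\ge\rho_s\rho_{1-s}\ge\rho_{1/2}^2$. So at the new point, for $s\in[\epsilon,1-\epsilon]$,

$$\mu(s):=\sum_iC_s(x_i,z_i)\le K[r-\ln(1-\epsilon)],\qquad \rho_s(x_i,z_i)\ge\epsilon^2e^{-2r}.$$

Let $s$ maximize $\mu$ on this interval. Put $U=e^{\mu(s)}X^{1-s}Z^s$ and $L=\ln(Z/X)$. Under the product law $U$, the variable $L$ has mean $-\mu'(s)$. For $a,b\in(0,1]$ we have $a^{1-s}b^s\ln^2(b/a)\le\epsilon^{-2}$, so the variance of $L$ is at most $KV$ with $V=2\epsilon^{-4}e^{2r}$.

On the support of $U$,

$$\min(X,Z)=U\exp[-\mu(s)-\chi(L)],\qquad \chi(t)=\max\{st,\,-(1-s)t\},$$

and $\chi$ is 1-Lipschitz.

If $s$ is an interior point of the interval, then $\mu'(s)=0$. If $s=\epsilon$, then $0\le-\mu'(s)\le\mu(s)/(1-\epsilon)$, because $\mu$ is concave and nonnegative on $(0,1)$. The case $s=1-\epsilon$ is symmetric. In every case $\chi(-\mu'(s))\le\epsilon\mu(s)/(1-\epsilon)$.

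Jensen's inequality now gives

$$\sum_u\min(X(u),Z(u))\ \ge\ \exp\left[-K\,\frac{r-\ln(1-\epsilon)}{1-\epsilon}-\sqrt{KV}\right].$$

Letting $K\to\infty$ and then $\epsilon\downarrow0$ proves the claim. ∎
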